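\documentclass[pre,twocolumn,showkeys,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\H}{\operatorname{H}}
\newcommand{\kB}{k_\text{B}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title{Attaining the Entropy-Rate Second Law on Ergodic Binary Tapes\\
with Cascades of Discrete-Time Maxwellian Ratchets}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Boyd, Mandal, and Crutchfield bounded the work of a Maxwellian ratchet by the
change in its tape's Kolmogorov-Sinai entropy. We show that, on ergodic binary
tapes, cascades of their ratchets come arbitrarily close to this bound. Each
ratchet has finitely many states, touches one bit at a time, and follows a fixed
discrete-time Markov matrix that obeys detailed balance. Finite cascades convert
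any ergodic binary process into an arbitrarily good approximation, in word
probabilities and entropy rate, of any stationary binary process, with
steady-state work arbitrarily close to the entropy-rate difference. Temporal
correlations of any range can therefore be consumed and written with vanishing
dissipation, without time-dependent control or multi-bit interactions. It
follows that the entropy rate is, up to an additive constant, the only upper
semicontinuous function of ergodic binary tapes whose change bounds the work of
every such ratchet. The proof identifies a conservation law for deterministic
ratchets and shows that they can nonetheless compute on densely written data.
The cascades depend on the input and the target, are very large, and, like the
original model, are not generated by rate equations.
\end{abstract}

\keywords{Maxwell's Demon, detailed balance, entropy rate, reversible
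computation, Second Law of Thermodynamics}

\maketitle

\section{Introduction}

The Second Law of Thermodynamics has two parts. One is an inequality between
work and the change in a state function. The other says that suitable processes
come arbitrarily close to equality. It is the second part that identifies the
state function, since many functions may obey the inequality alone
\cite{Lieb99}.

For Maxwell's Demon, the analyses of Szilard, Landauer, and Bennett assigned this
role to the Shannon entropy of a memory \cite{Szil29,Land61,Benn82}. Mandal and
Jarzynski replaced the intelligent being with a fixed mechanism that runs along
a tape of bits \cite{Mand12}. Boyd, Mandal, and Crutchfield then showed that
every such finite-state \emph{ratchet} obeys
\begin{align}
W \leq \kB T \, \big( h(\mu') - h(\mu) \big) ~,
\label{eq:IPSL}
\end{align}
where $W$ is the mean work produced per bit and $h(\mu)$ and $h(\mu')$ are the
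Kolmogorov-Sinai entropy rates, in nats, of the input and output tapes
\cite{Boyd16}. They argued that the entropy rate, and not the single-symbol
entropy, is the thermodynamic entropy of a tape. On that basis they identified
a new kind of eraser, which works by adding temporal order.

Equation~(\ref{eq:IPSL}) is only the first part of a Second Law. The same
authors later found that even the best single ratchet falls short of it on
uncorrelated input \cite{Boyd17b}. They proposed that a ``swarm'' of ratchets,
each reading the output of the last, would approach the bound, and left the
analysis open. For biased coins this follows by changing the bias in small
steps. For correlated tapes small steps are not enough. Every ratchet in the
swarm must discover the context of a bit before acting on it, and any cost of
doing so is paid again at every step.

Earlier work on correlated tapes falls into three groups. (i) The bound can be
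reached when an external controller varies the Hamiltonian quasistatically
during each interaction \cite{Garn17,Boyd18}. (ii) Merhav recently reached it,
for work extraction and for erasure, with autonomous cascades whose energies
couple segments of $m$ cells, in the limit $m \to \infty$ \cite{Merh26}. His
engines follow rate equations and are universal over individual sequences.
(iii) For fixed ratchets that touch one bit at a time, particular designs recover
part of the available work. For example, one obtains nearly $\kB T / e$ from the
period-2 tape \cite{Boyd17a}, and the designs found with rate equations obtain
much less \cite{Stop19}.

Here we establish the second part of the Second Law within the original
discrete-time, one-bit model. Cascades convert any ergodic binary tape into an
approximation of any stationary one with arbitrarily little dissipation. This
proves the swarm proposal for all ergodic binary inputs. It also shows that no
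other upper semicontinuous state function on these tapes can replace the entropy
rate in Eq.~(\ref{eq:IPSL}). Ornstein and Weiss characterized the entropy rate
among finitely observable isomorphism invariants \cite{Orns07}. The present
characterization assumes neither invariance nor extensivity.

\section{Ratchets and Cascades}

We set $\kB T = 1$. A \emph{tape} is the law $\mu$ of a stationary sequence of
bits $\ldots Y_{-1} Y_0 Y_1 \ldots$. Tapes converge when all of their word
probabilities do. The entropy rate $h(\mu) = \inf_n \H[Y_{0:n}]/n$ is affine and
upper semicontinuous. We write $\H(p)$ for the binary entropy function and
$\beta_p$ for the coin with $\Pr(1) = p$. A \emph{positive Markov tape} is a
finite-order Markov chain whose transition probabilities are all positive.

A \emph{ratchet} has a finite state set $\mathcal{X}$, energies $E$ on the joint
states $\Z = \mathcal{X} \times \{0,1\}$, and a stochastic matrix $M$ obeying
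detailed balance:
\begin{align}
e^{-E(z)} M_{z \to z'} = e^{-E(z')} M_{z' \to z} ~.
\end{align}
At step $t$ the matrix takes $(X_t, Y_t)$ to $(X_{t+1}, Y'_t)$, and $Y'_t$ is
left on the tape. The steady-state work equals the heat absorbed
\cite{Boyd16,Boyd17a}:
\begin{align}
W = \big\langle E(X_{t+1}, Y'_t) - E(X_t, Y_t) \big\rangle ~.
\end{align}

Call a ratchet \emph{positive} if every entry of $M$ is positive. Such a ratchet
forgets its state with a fixed probability at each step. So it has a unique
steady state, and its work and output depend continuously and affinely on the
input. The output is a stationary function of the input and of independent,
identically distributed noise. It is therefore ergodic when the input is.

A \emph{cascade} is a finite sequence of positive ratchets, each reading the
output of the one before. Its work is the sum of theirs. Its members share no
prepared initial state and communicate only through the tape. Our main result is
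the following.

\begin{theorem}
\label{thm:main}
Let $\mu$ be an ergodic binary tape and $\nu$ any binary tape. There are
cascades whose outputs $\nu_n$ and works $W_n$ on input $\mu$ satisfy
\begin{align}
\nu_n \to \nu, \quad h(\nu_n) \to h(\nu), \quad W_n \to h(\nu) - h(\mu) ~.
\label{eq:main}
\end{align}
\end{theorem}

It determines the entropy of a tape from work alone.

\begin{theorem}
\label{thm:unique}
Let $\mathcal{C}$ be a set of ergodic binary tapes that is closed under positive
ratchets, and let $F : \mathcal{C} \to \mathbb{R}$ be upper semicontinuous. Then
\begin{align}
W \leq F(\mu') - F(\mu)
\label{eq:F}
\end{align}
holds for every positive ratchet and every input $\mu \in \mathcal{C}$, with
output $\mu'$, if and only if $F - h$ is constant on $\mathcal{C}$.
\end{theorem}

One may take for $\mathcal{C}$ all ergodic tapes, or only those generated by
finite hidden Markov models.

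We write $\mu \xrightarrow{w} \nu$ if cascades take $\mu$ into every
neighborhood of $\nu$ with work above $w - \epsilon$, for every $\epsilon > 0$.
By continuity, a cascade designed for one tape performs nearly as well on all
nearby tapes. Thus these arrows compose, and their works add.

\section{Energetics and Conservation}
\label{sec:energetics}

A deterministic rule on $\Z$ obeys detailed balance exactly when it is an
\emph{involution}, and then it does no work. Involutions are restrictive. If the
next input equals the last output, the ratchet cannot tell that the tape has
moved and must undo its last step.

On a binary tape this implies a conservation law. Let
$w_t = y_{t-1} \oplus y_t$, and say that cell $t$ holds a \emph{wall} if
$w_t = 1$. Let $c_t = y_t \oplus y'_t$. If $y_{t+1} = y'_t$, the step is undone,
and $w_{t+1} = w'_{t+1} = c_t = c_{t+1}$. Otherwise $w_{t+1} = 1 - c_t$ and
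$w'_{t+1} = 1 - c_{t+1}$. In both cases:
\begin{align}
w'_{t+1} + c_{t+1} = w_{t+1} + c_t ~.
\label{eq:conserve}
\end{align}
So every deterministic ratchet conserves the \emph{wall density}
$\rho(\mu) = \Pr(Y_0 \neq Y_1)$, whatever its memory. In particular, no sequence
of them can compress a general tape into blanks and random bits.

We therefore need other steps, used rarely. A \emph{design} divides $\Z$ into
\emph{free} and \emph{driven} joint states. On the free states it specifies
energies and a detailed-balanced stochastic matrix. On the driven states it
specifies a map $f$ into $\Z$ whose iterates reach a free state.

\begin{lemma}
\label{lem:design}
For every design and $0 < q < 1/2$, there is a positive ratchet that follows the
design except at \emph{faults}. Faults are independent of each other and of the
input, and have probability at most $q$ per step. On every input,
\begin{align}
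W \geq W_\text{\rm free} - \phi \ln \frac{2 |\Z|}{q} - q ~,
\label{eq:design}
\end{align}
where $W_\text{\rm free}$ is the contribution of fault-free steps from free
states and $\phi$ is the frequency of steps from driven states.
\end{lemma}

Appendix~\ref{app:design} gives the proof. The logarithmic price of a reliable,
non-involutive step is familiar from time-symmetric control \cite{Riec20}.

One design recurs. Start with a detailed-balanced matrix $K$ on joint states
$\Z_0$ and a rate $\omega \in [q, 1/2]$. For each $z = (x,y)$, add a ratchet
state $x_z$, and let $\hat z = (x_z, y)$ be free. From $z$ or $\hat z$, draw
$z'$ according to $K$, and go to $\hat z'$ with probability $\omega$ and to $z'$
otherwise. This is detailed balanced, with
$E(\hat z) = E(z) + \ln[(1-\omega)/\omega]$.

The joint state $(x_z, 1-y)$ is driven and starts an \emph{audit}. For $n$
steps, the ratchet records $z$ and the symbols it reads, and writes any
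prescribed function of this record. It then returns to an original state, also
prescribed by the record. Thus an audit starts with probability $\omega$
whenever the next input differs from the last output. Since
$\phi \leq n(\omega + q)$, Eq.~(\ref{eq:design}) shows that the audits, the
faults, and the extra energy of the states $\hat z$ together cost
\begin{align}
O\big( \omega n \, [\, n + \ln(|\Z_0|/q) \,] \big)
\label{eq:audit}
\end{align}
per step.

Audits let a ratchet recognize a biased coin and act on it alone. This changes
the wall density reversibly.

\begin{lemma}
\label{lem:thermal}
Let $\chi$ be a positive Markov tape with $\Pr(1) = 1/2$. For $0 < \alpha < 1$
and $p, p' \in [1/8, 1/4]$,
\begin{align}
\alpha \beta_p + (1-\alpha) \chi
~\xrightarrow{w}~
\alpha \beta_{p'} + (1-\alpha) \chi ~,
\end{align}
with $w = \alpha [\H(p') - \H(p)]$.
\end{lemma}

This too is proved in App.~\ref{app:design}.

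\section{Information}
\label{sec:information}

We next show that involutions can compute, subject to conservation laws. Call
walls in even cells \emph{up} and walls in odd cells \emph{down}. List their
cells in order as $2a_i$ and $2b_j + 1$. The tape becomes a
\emph{configuration} of two layers of particles, at integer sites $a_i$ and
$b_j$. The \emph{level} at a cell is $i - j$, where $a_i$ and $b_j$ are the
latest particles of each kind. We choose the indices so that each bit equals its
level modulo $2$. A wall has \emph{height} $\lambda$ if it joins levels
$\lambda - 1$ and $\lambda$. We ignore delays of the whole tape, relabeling the
cells as needed.

Two kinds of involution suffice. The \emph{slide} has four states $(e,x)$, with
$e, x \in \{0,1\}$, and the rule:
\begin{align}
\big( (0,x), y \big) \leftrightarrow \big( (1,y), x \oplus y \big) ~.
\end{align}
If $e = 0$ at even $t$, then for those $t$ we have $y'_{t+1} = y_t$ and
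$y'_{t+2} = y_t \oplus y_{t+1} \oplus y_{t+2}$. Even walls stay put and odd walls
advance two cells. In the other phase the roles are exchanged. So slides add any
\emph{offset} $s$ to the up layer, relative to the down layer. Shifts of one
track against another also generate universal groups of cellular automata
\cite{Salo22}.

The \emph{push at height $\lambda$} is a relative of the box-ball carrier
\cite{Taka97}. Its states lie on a line and carry labels $r_x \in \{0,1\}$. The
rule is:
\begin{align}
(x, r_x) \leftrightarrow (x+1, 1 - r_{x+1}) ~.
\end{align}
The line has one run of states for each height $\ell$, in order, labeled
$\ell \bmod 2$. Run $\lambda$ has four states and every other run has two. We
truncate the line beyond the heights in use and fix the two unmatched joint
states.

While the input stays at level $\ell$, this ratchet writes $\ell \bmod 2$. It
alternates between the last state of run $\ell$, at odd cells, and the first
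state of run $\ell + 1$, at even cells. A wall sends it across the run for that
wall's height, and it keeps writing the old symbol on the way. The crossing takes
one step, or three for run $\lambda$. A second wall in the very next cell returns
it to where it started. After the common delay of one cell is removed:
\begin{enumerate}
\item[(P1)] Walls of height other than $\lambda$ do not move.
\item[(P2)] An isolated pair of walls of height $\lambda$ in adjacent cells does
not move.
\item[(P3)] Any other wall of height $\lambda$ advances one site, provided that
the next two cells hold no wall.
\end{enumerate}
We use pushes only when these cases cover every wall.

Fix $k \geq 5$. A \emph{block} consists of the particles $(a_i, b_i)$ with $k$
consecutive indices, renumbered $1, \ldots, k$. Its \emph{core} has the indices
$2, \ldots, k-1$. A configuration, block, or core is \emph{$G$-regular} if all
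gaps within each layer and all distances $|a_i - b_i|$ are at most $G$. A
\emph{code} $\Psi$ is a bijection of the $G$-regular cores that commutes with
translations, fixes the first and last particle in each layer, and preserves the
\emph{dipole} $\sum_i (a_i - b_i)$.

Computing requires room. To give a block a \emph{workspace} with parameters $D$
and $S$, displace all later particles by $10S$, and displace its own particles
by:
\begin{align}
a_i : ~ 6S - (k-i)D ~, \qquad b_i : ~ 7S - (k-i)D ~.
\label{eq:workspace}
\end{align}

\begin{lemma}
\label{lem:sweep}
For each $k \geq 5$ there is a polynomial $P$ with the following property. For
every $G$ and every code $\Psi$, there are $D, S \leq P(G)$ and a sequence of at
most $P(G)$ slides and pushes that acts as follows on every $G$-regular
configuration given workspaces at least $4k$ indices apart. Each workspace moves
to the preceding block, and $\Psi$ is applied to that block's core. Throughout,
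the offset has size at most $5S$, and only the gaps within or next to these two
blocks change.
\end{lemma}

Appendix~\ref{app:sweep} gives the proof. The lemma is a form of conservative
logic \cite{Fred82} for data that are packed without spacers. The workspace is
far longer than a block, but it is reused from one block to the next. It can
therefore occupy a vanishing fraction of the tape.

Driven steps are needed to bound the level, to write the workspaces, and to keep
the ratchets synchronized. Appendices~\ref{app:format} and~\ref{app:recode} show
that their total cost is negligible. To state the outcome, say that $\mu$ is
\emph{$\delta$-below} the point $(\rho, h)$ if $|\rho(\mu) - \rho| < \delta$ and
$h(\mu) < h + \delta$. This is an open condition on $\mu$.

\begin{proposition}
\label{prop:recode}
Let $\nu$ be a finite mixture of positive Markov tapes with
$h(\nu) < \H(\rho(\nu))$. For every neighborhood $U$ of $\nu$ and every
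$\epsilon > 0$, there is a $\delta > 0$ such that each ergodic tape that is
$\delta$-below $(\rho(\nu), h(\nu))$ is taken into $U$ by some cascade with
$W > -\epsilon$.
\end{proposition}

In short, a tape can be rewritten almost for free when its wall density and
entropy rate are kept fixed.

\section{Thermodynamic Reversibility}

Proposition~\ref{prop:recode} reduces Theorem~\ref{thm:main} to a problem in two
dimensions, which Lemma~\ref{lem:thermal} solves.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Give each tape the coordinates $(\rho, h)$, and consider the open convex set
$\mathcal{R} = \{ (\rho, h) : 0 < h < \H(\rho) \}$. For $\xi = (\rho, h)$ and
$\xi' = (\rho', h')$ in $\mathcal{R}$, write $\xi \Rightarrow \xi'$ if the
following holds. For each $\epsilon > 0$ there is a $\delta > 0$ such that every
ergodic tape $\delta$-below $\xi$ is taken by some cascade to a tape
$\epsilon$-below $\xi'$, with $W > h' - h - \epsilon$. Cascades preserve
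ergodicity, so this relation is transitive.

Every $\zeta \in \mathcal{R}$ is the coordinate pair of a positive Markov tape
$\chi_\zeta$ with $\Pr(1) = 1/2$. Indeed, let the wall indicator $w_t$ be redrawn
from $\beta_\rho$ with probability $\theta$ and repeated otherwise, and choose
the overall sign at random. The entropy rate then varies continuously from $0$ to
$\H(\rho)$ as $\theta$ goes from $0$ to $1$.

Let $\gamma(p) = (2p(1-p), \H(p))$ be the coordinates of $\beta_p$. Given $\xi$
and a small $\alpha$, define $\zeta \in \mathcal{R}$ by
$\xi = \alpha \gamma(p) + (1-\alpha) \zeta$. The mixture
$\alpha \beta_p + (1-\alpha) \chi_\zeta$ has coordinates $\xi$. A cascade from
Lemma~\ref{lem:thermal} performs nearly as well on a neighborhood $U$ of this
mixture, and Proposition~\ref{prop:recode} leads into $U$. Hence:
\begin{align}
\xi \Rightarrow \xi + \alpha \, [\gamma(p') - \gamma(p)] ~,
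\end{align}
for $p, p' \in [1/8, 1/4]$ and all small $\alpha$, uniformly on compact subsets
of $\mathcal{R}$. The curve $\gamma$ is not straight, so it has two linearly
independent chords, and each can be used in both directions. Any two points of
$\mathcal{R}$ are joined by a staircase along these directions. So
$\xi \Rightarrow \xi'$ for all $\xi, \xi' \in \mathcal{R}$.

It remains to bring the endpoints into $\mathcal{R}$. Always
$h \leq \H(\rho)$. If $0 < h = \H(\rho)$, the walls are independent, which forces
$\Pr(1) = 1/2$. So a tape with $h > 0$ and $\Pr(1) \neq 1/2$ has coordinates in
$\mathcal{R}$.

Apply to $\mu$ the one-state ratchet that redraws each bit from $\beta_{1/3}$
with a small probability $\eta$. Its work exceeds $-\epsilon$. Its output $\mu_1$
has coordinates in $\mathcal{R}$, and $h(\mu_1) < h(\mu) + \epsilon$. Next, let
$\nu_1$ be a high-order Markov approximation of
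$(1-\eta) \nu + \eta \beta_{1/3}$. It is a positive Markov tape near $\nu$, with
coordinates in $\mathcal{R}$ and $h(\nu_1) > h(\nu) - \epsilon$. Join the two
points by $\Rightarrow$, and finish with Proposition~\ref{prop:recode} for
$\nu_1$. The total work exceeds $h(\nu) - h(\mu) - 5\epsilon$.

We thus obtain $\nu_n \to \nu$ with $\liminf W_n \geq h(\nu) - h(\mu)$. Summing
Eq.~(\ref{eq:IPSL}) over a cascade gives $W_n \leq h(\nu_n) - h(\mu)$, and
semicontinuity gives $\limsup h(\nu_n) \leq h(\nu)$. Equation~(\ref{eq:main})
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
One direction is Eq.~(\ref{eq:IPSL}). For the other, take
$\mu, \nu \in \mathcal{C}$ and sum Eq.~(\ref{eq:F}) over the cascades of
Theorem~\ref{thm:main}. Then:
\begin{align*}
F(\nu) - F(\mu) \geq \limsup_n F(\nu_n) - F(\mu) \geq h(\nu) - h(\mu) ~.
\end{align*}
Exchanging $\mu$ and $\nu$ gives equality.
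\end{proof}

Some regularity of $F$ is necessary. Add $1$ to $h$ on the tapes that have finite
hidden Markov generators. Ratchets preserve that property, so the resulting
function still obeys Eq.~(\ref{eq:F}).

The theorems apply to both useful functions identified in Ref.~\cite{Boyd16}.
For an engine, take $\nu$ to be the fair coin. The supremum of the work that
cascades extract from any ergodic binary tape is then exactly
$\kB T (\ln 2 - h(\mu))$. For an eraser, take $\mu$ to be a biased coin and $\nu$
an unbiased Markov chain of lower entropy rate. This is erasure by adding
temporal order, and its least cost over cascades is exactly the Landauer cost
$\kB T (h(\mu) - h(\nu))$.

For common targets the approximation is stronger than stated. Functions of
mixing finite Markov chains are finitely determined \cite{Shie96}. That is,
convergence to them in word probabilities and entropy rate implies convergence in
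Ornstein's $\bar d$ distance. For such $\nu$, the output can be coupled to the
target so that a vanishing fraction of the bits differ.

\section*{Conclusion}

For cascades of discrete-time, detailed-balanced ratchets on ergodic binary
tapes, the entropy-rate bound is sharp in both directions. Any stronger limit on
a single ratchet cannot be the change in an upper semicontinuous function of the
tape. One-bit interactions, time-independent dynamics, and detailed balance
together impose no additional cost in the limit.

Three restrictions deserve emphasis. First, the cascades are designed for a given
input and target, and we give no useful bound on their size or on their approach
to steady state. Second, the construction is specific to binary tapes. Third,
its ratchets are close to nontrivial involutions and so have negative
eigenvalues. Like the ratchet of Ref.~\cite{Boyd16}, they are not generated by
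detailed-balanced rate equations, and we make no claim about that narrower class.

\appendix

\section{Designing Driven Ratchets}
\label{app:design}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Put $\theta = q / (2|\Z|)$. Extend the energies to the driven states by
$E(z) = E(f(z)) + \ln(1/\theta)$. From any $z$, follow the design with
probability $1 - q/2$. Move to each driven $z'$ with $f(z') = z$ with probability
$(1 - q/2) \theta$, and otherwise stay. These backward moves have total
probability at most $q/2$, and the resulting matrix is detailed balanced.

Finally, with probability $\gamma \leq q/2$, replace the step by a draw from the
Gibbs distribution. This preserves detailed balance and makes the matrix
positive. Choose $\gamma$ so that $\gamma (\max E - \min E) \leq q$. A driven step
lowers the energy by $\ln(1/\theta)$, a backward move raises it, and staying
leaves it unchanged. Equation~(\ref{eq:design}) follows.
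\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thermal}]
Let $K$ have two ratchet states, neither of which it leaves. In the state
\emph{off} it leaves the bit alone. In the state \emph{on} it redraws the bit
from $\beta_{p'}$, with energies $-\ln \beta_{p'}(y)$. Add audits of length $n$
that select \emph{on} when they read fewer than $3n/8$ ones. Take
$q = \omega^2$.

The correct state is \emph{on} for the input $\beta_p$ and \emph{off} for $\chi$.
On either input, an audit errs with conditional probability at most
$\epsilon_n \to 0$, uniformly in the past. Each symbol also has conditional
probability bounded below. So a free step is followed by the start of an audit
with conditional probability at least $c\omega$, for some $c > 0$.

Outside audits, a wrong state requires an erring audit or a fault, with no new
audit since. Summing over the time of that event bounds the probability of being
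wrong or in an audit by:
\begin{align*}
O\big( n\omega + (\omega \epsilon_n + q)/(c\omega) \big) ~.
\end{align*}
Let $\omega \to 0$ and then $n \to \infty$. By Eq.~(\ref{eq:audit}) and
affinity, we obtain the stated arrow with:
\begin{align*}
w = \alpha \big[ \H(p') - \H(p) - D_\text{KL}(p \,\|\, p') \big] ~.
\end{align*}
Dividing the interval from $p$ to $p'$ into $m$ equal steps reduces the total
divergence to $O(1/m)$.
\end{proof}

\section{Formatting the Tape}
\label{app:format}

Let $L \geq 6$ be even. The \emph{confiner} has states $(\ell, d)$, with
$0 \leq \ell \leq L$ and $d = \pm 1$, excluding $(L, +1)$ and $(0, -1)$. It
writes $\ell \bmod 2$. It moves to $(\ell, -d)$ if it reads $\ell \bmod 2$, and
to $(\ell + d, -d)$ otherwise. This is an involution, with zero energies, that
delays the tape by one cell and tracks its level.

There are two driven exceptions, called \emph{clamps}. Reading $0$ in $(L, -1)$
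leads to $(L-2, +1)$, and reading $0$ in $(0, +1)$ leads to $(2, -1)$. Both write
$1$. Call a word \emph{confined} if it can be read, from some state, without a
clamp. Its level then oscillates by at most $L$. In the absence of faults:
\begin{enumerate}
\item[(F1)] A clamp changes only the first symbol of a run.
\item[(F2)] The output is confined.
\item[(F3)] A confined input causes at most $L$ clamps, from any initial state.
\end{enumerate}
Fact (F1) holds because $(L, -1)$ and $(0, +1)$ are entered only at a wall. For
(F2), replace the state at each clamp by $(L-1, -1)$ or $(1, +1)$, respectively.
This gives a clamp-free trajectory for the output.

For (F3), the symmetry $(\ell, d) \mapsto (L - \ell, -d)$ provides a clamp-free
trajectory with the same $d$ as the actual one. After one step their levels
differ by an even number. The difference is constant between clamps, and each
clamp reduces its size by two.

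Say that cell $t$ is a \emph{break} if $y_{t-1} \neq y_{t+1}$. A break supplies
both a wall and a wall-free cell. Call a tape \emph{formatted} if it is ergodic,
all its words are confined for one $L$, and $g$ consecutive cells contain no
break with probability $O(e^{-c\sqrt{g}})$, for some $c > 0$.

\begin{lemma}
\label{lem:format}
For every ergodic $\mu$ and $\epsilon > 0$, each neighborhood of $\mu$ contains a
formatted tape $\mu^*$ with $\mu \xrightarrow{-\epsilon} \mu^*$.
\end{lemma}

\begin{proof}
We first remove any drift in the level. Take states $\{*, 0, 1\}$ and the
involution that fixes $(*, y)$ and exchanges $(x,y)$ with $(y,x)$. It copies the
tape in state $*$ and delays it otherwise. With probability $\eta$, replace the
step by a draw with weights $2(1-\eta)$ on each $(*, y)$ and $1$ on each other
joint state. This ratchet is positive. Its energies do not depend on $y$, so it
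does no work. Its output $Y^{(0)}$ tends to $\mu$ as $\eta \to 0$. Fix a small
$\eta$. Constants below may depend on it.

A redraw produces fair, independent bits. The weights therefore give:
\begin{align*}
\big\langle (-1)^{w'_t} \,\big|\, \text{input} \big\rangle
= \frac{(1-\eta)^3}{2-\eta} \big[ (-1)^{w_t} + (-1)^{w_{t-1}} \big] ~.
\end{align*}
So the level change $\sum_{t=1}^n (-1)^t w'_t$ has conditional mean $O(1)$. The
redraws also make conditional covariances decay geometrically, so its mean square
is $O(n)$. Cutting $L$ cells into pieces of length about $\sqrt{L}$ shows that
the level's mean oscillation over them is $O(L^{3/4})$.

Now apply the confiner repeatedly, using Lemma~\ref{lem:design} with
$q_j = 2^{-j} L^{-2}$ in pass $j$. Let $Y^{(j)}$ be the output, with the delay
removed. A pass changes one cell per clamp and at most two per fault. Let
$\phi_j$ be its frequency of clamps.

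Within $L$ fault-free steps, all clamps occur at the same end. Between successive
ones the input's level moves two units further in that direction. So
$\phi_1 = O(L^{-1/4})$. For $j \geq 2$, (F2) and (F3) allow $O(L)$ clamps between
consecutive faults of passes $j-1$ and $j$. So $\phi_j = O(L q_j)$. All passes
together cost at most:
\begin{align*}
\sum_j \big[ \phi_j \ln(8L/q_j) + q_j \big] = O(L^{-1/4} \ln L) ~.
\end{align*}
The probabilities of changing a given cell sum to $O(L^{-1/4})$. Hence $Y^{(j)}$
converges almost surely to a process $Y^*$, whose law $\mu^*$ is close to that of
$Y^{(0)}$ for large $L$. It is ergodic, being a stationary function of the input
and independent noise. By (F2), its words are confined.

Finally, divide $g$ cells into groups of eight. Independently, and with
probability bounded below uniformly in $L$, a group receives the word $000111$
from redraws and has no fault in pass $1$. By (F1), $Y^{(1)}$ then has a break
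there. So it has at least $c_1 g$ breaks, except with exponentially small
probability, where $c_1$ does not depend on $L$.

Again with exponentially small exceptions, all passes together have $O(g/L^2)$
faults in these cells. Passes $2 \leq j \leq \sqrt{g}$ then change
$O(L\sqrt{g} + g/L)$ of them. Later passes change any of them with probability
$O(g 2^{-\sqrt{g}})$. Each change removes at most two breaks, so for large $L$
and then large $g$ a break survives.
\end{proof}

\section{Derivation of Lemma~\ref{lem:sweep}}
\label{app:sweep}

We begin with an integer version of interpolation by shears, a standard device in
several complex variables \cite{Rosa88}. Let $\Gamma$ be a fixed connected
bipartite graph, and consider integer vectors $u$ indexed by its vertices. The
dipole of $u$ is its sum over one side minus its sum over the other. For an edge
$e = (a,b)$, put $v_e(u) = u_b - u_a$, and let $\mathbf{e}$ be the indicator
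vector of $\{a, b\}$. A \emph{shear} is a map:
\begin{align}
u \mapsto u + f(v_e(u)) \, \mathbf{e} ~, \qquad f : \mathbb{Z} \to \mathbb{Z} ~.
\end{align}
It commutes with adding constants to $u$. Since $v_e(\mathbf{e}) = 0$, its
inverse is the shear with $-f$.

\begin{lemma}
\label{lem:shear}
Let $u^1, \ldots, u^r$ be vectors, no two of which differ by a constant, and
likewise $\tilde u^1, \ldots, \tilde u^r$. Suppose that $u^m$ and $\tilde u^m$
have equal dipoles for each $m$. Then one composition of a bounded number of
shears takes each $u^m$ to $\tilde u^m$. All intermediate entries are
polynomially bounded in $r$ and the given entries.
\end{lemma}

\begin{proof}
Call a family \emph{generic} if every $v_e$ is injective on it. For each
difference $z$ of two members, some $v_e(z)$ is nonzero, by connectedness. A
shear along $e$ with $f(v) = tv$ changes $v_{e'}(z)$ by $\pm t v_e(z)$ when $e'$
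is adjacent to $e$, and changes no other $v_{e'}(z)$. For all but $O(r^2)$ values
of $t$, it creates no new zeros, and it makes the adjacent values nonzero
whenever $v_e(z) \neq 0$. Cycling through the edges a bounded number of times
makes the family generic. Shears are invertible, so we may assume that both
families are generic.

The vectors $\mathbf{e}$ generate all integer vectors of dipole zero, as one sees
by removing leaves from a spanning tree. Write
$\tilde u^m - u^m = \sum_e t^m_e \mathbf{e}$. On a generic family, one shear can
add a different multiple of $\mathbf{e}$ to each member. Go through the edges
once, adding $s^m_e \mathbf{e}$, and then again, adding
$(t^m_e - s^m_e) \mathbf{e}$.

Each intermediate family depends affinely on $s$. Those in the first round are
generic at $s = 0$, and those in the second are generic at $s = t$. So all are
generic outside $O(r^2)$ hyperplanes, and some integer $s$ with entries $O(r^2)$
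avoids these.
\end{proof}

Let $\Gamma$ have vertices $a_2, \ldots, a_k$ and $b_1, \ldots, b_{k-1}$, with an
edge $(a_i, b_j)$ whenever $i > j$. Apply Lemma~\ref{lem:shear} to the
restrictions of the $G$-regular blocks, normalized by $a_2 = 0$, and to their
images under $\Psi$. On these finitely many vectors, the result is a product of
$Q$ \emph{unit shears}:
\begin{align}
u \mapsto u \pm \mathbf{1}[v_e(u) = c] \, \mathbf{e} ~.
\label{eq:unit}
\end{align}
Choose $V \geq G$ to bound each $|c|$ and all differences among the $2k$
coordinates along the way. Both $Q$ and $V$ are polynomial in $G$. Set:
\begin{align*}
D' = 10V ~, \quad D = 10kD' ~, \quad S = 100(kD + Q) ~.
\end{align*}

Let $A$ and $B$ be the two layers of a block with a workspace. Let $A'$ and $B'$,
with particles $a'_i$ and $b'_i$, be those of the preceding block. Measure
positions from the preceding block, ignoring errors much smaller than $S$. Before
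any offset, $A'$ and $B'$ are at $0$, $A$ is at $6S$, $B$ is at $7S$, and both
layers resume at $10S$. The following steps treat all workspaces simultaneously.

\emph{Step 1: Spread $A'$ and pack $B$.} Set the offset to $5S$. Then $A'$ is at
$5S$, $B$ is at $7S$, and $A$ is at $11S$. Every up particle with global index
$i$, outside the groups $A'$, is preceded by the down particle with index
$i + k$. So its height is at most $-k$. Hence, for $1 \leq i \leq k$, the only
walls of height $i - k$ are the particles $a'_i$ and $b_{k+1-i}$.

Push these pairs in the order $i = k, k-1, \ldots, j$. Do so $3S$ times with
$j = 1$, and then $D$ times for each $j = 2, \ldots, k$ in turn. Rule (P3) always
applies. Each $a'_i$ with $i < k$ has room because $a'_{i+1}$ has just moved, and
$a'_k$ is far from its successor. Each gap inside $B$ gives up only its excess
$D$, and the gap after $B$ gives up only its excess $3S$. No wall of the opposite
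kind is nearby. Now $B$ has displacement $10S$, and $a'_i$ has displacement
$3S + (i-1)D$.

\emph{Step 2: Spread $B'$ and pack $A$.} Set the offset to $-5S$. Then $A'$ is at
$-2S$, $B'$ is at $0$, and $A$ is at $S$. Every down particle with global index
$j$, outside the groups $B'$, is preceded by the up particle with index $j + k$.
So its height exceeds $k$. Hence the only walls of height $k + 1 - i$ are the
particles $b'_i$ and $a_{k+1-i}$. Proceed as in Step 1, with $4S$ in place of
$3S$. Now $A$ has displacement $10S$, and $b'_i$ has displacement
$4S + (i-1)D$.

\emph{Step 3: Compute.} From here on, the offset lies between $S/2$ and $S$. Each
up particle outside the groups $A'$ is then preceded by the down particle with
the same index. So only $A'$ and $B'$ contain walls of positive height.

At offset $S/2$, all of $A'$ precedes $B'$, and a push at height $i$ moves just
$a'_i$ and $b'_{k+1-i}$. Apply it $iD'$ times, for each $i$. The displacement of
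$b'_j$ minus that of $a'_i$ becomes:
\begin{align*}
s_{ij} = S + (j-i)D + (k+1-i-j)D' ~.
\end{align*}
For distinct pairs $(i,j)$ these numbers differ by at least $D'$.

Let $u$ denote the block's positions with the displacements subtracted. Fix an
edge $e = (a_i, b_j)$, put $v = v_e(u)$, and use offsets $s_{ij} + \theta$ with
$|\theta| \leq V + 2$. Then $b'_j - a'_i = v - \theta$. All other pairs are at
least four sites apart, in an order that depends on neither $u$ nor $\theta$.
Since $i > j$, each $a'_m$ precedes $b'_m$. So the block's heights all lie
between $1$ and $k$.

The level just before the chosen pair is $\lambda = i - j$. By (P1)--(P3), a push
at height $\lambda + 1$ advances both members if $v - \theta \geq 1$, and neither
otherwise. A push at height $\lambda$ advances both if $v - \theta \leq -2$, and
neither otherwise.

Now push each height $1, \ldots, k$ once, choosing $\theta$ separately for these
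two heights. Every other particle of the block advances one site. According to
our choice, the pair advances by:
\begin{align*}
\mathbf{1}[v \geq c] + \mathbf{1}[v \leq c] &= 1 + \mathbf{1}[v = c]
\quad \text{or} \\
\mathbf{1}[v > c] + \mathbf{1}[v < c] &= 1 - \mathbf{1}[v = c] ~.
\end{align*}
This is the unit shear of Eq.~(\ref{eq:unit}), together with a translation by one
site that we add to the displacements. So $Q$ such rounds apply $\Psi$.

\emph{Step 4: Restore the workspace.} At offset $S/2$, push each height $i$
another $(k-i)D'$ times. Since Step 2, every displacement in the block has now
grown by $kD' + Q$. Push all heights equally until this growth reaches
$3S - (k-1)D$, and return the offset to zero. The block now has the displacements
of Eq.~(\ref{eq:workspace}). The number of slides and pushes used is polynomial
in $G$. \hfill $\square$

\section{Derivation of Proposition~\ref{prop:recode}}
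\label{app:recode}

Put $\rho = \rho(\nu)$. Shrinking $\epsilon$, we may assume that $U$ consists of
the tapes whose length-$r$ word probabilities are within $\epsilon$ of those of
$\nu$. Call a word \emph{$\nu$-like} if its length-$r$ frequencies are within
$\epsilon/2$ of them.

\emph{Step 1: Codewords.} Let $\iota$ be the Markov tape with independent walls
of density $\rho$, and put
$\nu' = (1 - \epsilon/8) \nu + (\epsilon/8) \iota$. It has wall density $\rho$,
and $h(\nu') = h(\nu) + 4\Delta$ for some $\Delta > 0$. Choose positive
$\kappa < \min(\epsilon/8, \Delta)$ and $\delta < \kappa \min(\rho, 1-\rho)/8$.

Consider a word of large length $m$, with a given preceding symbol. Suppose that
its wall frequency is within $2\delta$ of $\rho$ and that its level oscillates by
at most $\sqrt{m}$. We claim that at least $e^{(h(\nu) + 3\Delta) m}$ $\nu$-like
words have the same length, the same numbers of up and down walls, and the same
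dipole.

Fill the first $(1-\kappa) m$ cells with typical words of the components of
$\nu'$, in their proportions. These components are mixing, so walls are equally
frequent in even and odd cells. By the ergodic theorem and the
Shannon-McMillan-Breiman theorem \cite{Shie96}, there are
$e^{(1-\kappa) m (h(\nu') - o(1))}$ choices with the right frequencies whose
level oscillates by $o(m)$. Summation by parts shows that their dipoles, like
that of the given word, are $o(m^2)$.

The remaining cells must hold numbers of up and down walls that differ by $o(m)$,
at a density bounded away from $0$ and $1$. Spread the down walls evenly. The sum
of the up positions can take every integer value within $cm^2$ of its value for
even spreading, for some $c > 0$. So the dipole can be matched, which proves the
claim.

\emph{Step 2: The code.} Let $\mu$ be ergodic and $\delta$-below
$(\rho, h(\nu))$. Lemma~\ref{lem:format} gives a formatted $\mu^*$ that is also
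$\delta$-below this point, with $\mu \xrightarrow{-\epsilon/2} \mu^*$. By
continuity, it suffices to take $\mu^*$ into $U$ at a cost below $\epsilon/2$.
Let $L$ be its level bound.

Call a word \emph{typical} if its length is at least $m_0$, its level oscillates
by at most $L$, and its length-$r_0$ frequencies are within $\epsilon_0$ of those
of $\mu^*$. Choose $r_0$, $\epsilon_0$, and $m_0 \gg L^2/\rho$ so that typical
words have wall frequency within $2\delta$ of $\rho$, and so that at most
$e^{(h(\nu) + 2\Delta) m}$ of them have length $m$. The latter is possible by the
standard count of Markov types \cite{Shie96}, since $h(\mu^*) < h(\nu) + \Delta$.

Call a cell \emph{good} if every interval of length at least $m_0$ that contains
it carries a typical word. Fix a small $\epsilon' > 0$. By the ergodic theorem,
we may enlarge $m_0$ so that a cell is good with probability above
$1 - \epsilon'$. Then fix $k > m_0 / \epsilon'$.

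The \emph{middle word} of a core lies strictly between the later of its two first
walls and the earlier of its two last walls. Consider the cores that span at most
$6k/\rho$ cells. Group them into classes that agree outside the middle word and
have the same dipole. By Step 1, each class has at least as many $\nu$-like
middle words as typical ones. Choose a permutation of the class that sends the
typical ones to $\nu$-like ones, consistently under translation. Leave all longer
cores fixed. This defines a code $\Psi$ for every $G \geq 6k/\rho$.

\emph{Step 3: Writing workspaces.} Let $N \to \infty$ through perfect squares.
Put $q = N^{-20}$ and $g = \lceil \ln^3 N \rceil$. An event is
\emph{overwhelmingly likely} if its complement has probability below every power
of $1/N$. In any window of polynomial length, it is overwhelmingly likely that
every $g$ cells contain a break. Since the level is bounded, the gaps and the
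distances $|a_i - b_i|$ are then $O(g)$. Let $g_1$ be a sufficiently large
constant multiple of $g$, and put $G = 100 k g_1$. The quantities in
Lemma~\ref{lem:sweep} are then bounded by powers of $\ln N$.

The \emph{writer} is a confiner with a timer $j \in \{0, \ldots, J\}$, where
$J = 2\sqrt{N}$. At each wall the timer advances with probability $N^{-1/2}$ and
retreats with probability $q$, whenever it can. These moves are detailed
balanced with energies $-j \ln(N^{-1/2}/q)$. We count retreats as faults.

At $j = J$, the joint states that read no wall are driven and start a program.
The program keeps updating the confiner's state, but overwrites the output as
follows:
\begin{enumerate}
\item It lowers the output level to $0$.
\item It writes a fixed block, $a_i = b_i = i$, with a workspace.
\item It writes a \emph{landmark}. In the up layer this consists of $10k$ gaps of
size $2g_1$ followed by $10k$ gaps of size $3g_1$. In the down layer the order is
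reversed.
\item It raises the output level at every up cell until this meets the input
level, which takes $O(L)$ steps. It then resumes with $j = 0$.
\end{enumerate}
The program's length is bounded by a power of $\ln N$, and it starts with
frequency $O(1/N)$. By (F3), clamps have frequency $O(q)$. The timer costs
$O(N^{-1/2} \ln N)$. So by Lemma~\ref{lem:design}, the writer's cost tends to
zero.

Consider a polynomial window with no faults or clamps, from the start of its
first insertion on. With overwhelming probability, the output there is a
$G$-regular configuration with workspaces. By the Chernoff bound for the timer,
between $(1-\epsilon')N$ and $(1+\epsilon')N$ indices of unchanged input separate
consecutive insertions.

\emph{Step 4: Sweeping.} Repeat the sequence of Lemma~\ref{lem:sweep}
$\lfloor (1 - 2\epsilon') N / k \rfloor$ times. This takes fewer than $N^2$
slides and pushes, each with $O(N)$ states. No workspace reaches the previous
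landmark. Call the resulting configurations and ratchet states \emph{correct}.
Near the ends of a window, define them by any extension of the same form.

At every stage, in each layer, at most $2k+1$ consecutive gaps outside landmarks
exceed $g_1$. So $5k$ gaps of size $2g_1$ followed by $5k$ gaps of size $3g_1$
occur only at the center of an up landmark. The reverse pattern identifies a down
landmark. Matching landmarks lie within $O(S) \ll N$ of one another and mark the
same index in the two layers. Every $N^2$ cells contain such a pair. Hence $N^3$
correct input cells reveal which walls are up, the level, and so the correct
ratchet state.

Give every slide and push audits of length $N^3$, at rate $\omega = N^{-9}$.
During an audit, the ratchet continues to simulate its involution. At the end, it
adopts the state that the record reveals, or an arbitrary state if there is none.
On correct input, an audit thus repairs a wrong state and does not disturb a
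correct one. By Eq.~(\ref{eq:audit}), each ratchet costs $O(N^{-3})$ on any
input. Together they cost $O(1/N)$.

If the next input always equals the last output over some stretch, an involution
alternates between two joint states, and the input has period two there.
Landmarks exclude this over $N^2$ cells. So on correct input, it is
overwhelmingly likely that a new audit is completed within $N^{12}$ fault-free
steps.

Take a window of $N^{15}$ cells. With probability $1 - o(1)$, it contains no
fault of any ratchet and no clamp of the writer, and all the overwhelmingly
likely events above occur. By induction along the cascade, each ratchet shortens
the correct part of the window by $O(N^{12})$ cells. So the final output is
correct on all but $O(N^{14})$ cells.

\emph{Step 5: The output.} The correct output differs from the writer's output in
two ways. The workspaces have moved, and $\Psi$ has been applied to the swept
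blocks. We count the cells of $\mu^*$ that do not end up in $\nu$-like middle
words.

Cells that are not good have expected fraction at most $\epsilon'$. The
insertions and their neighboring blocks have fraction $o(1)$. An unswept stretch
has $O(\epsilon' N)$ walls. If it contains a good cell, its length is
$O(\epsilon' N / \rho)$. A stretch between consecutive middle words has $O(L)$
walls. If it contains a good cell, it is shorter than $m_0 < \epsilon' k$.

Finally, suppose that a swept middle word contains a good cell. It has at least
$2k - O(L) \geq m_0$ cells, so it is typical. The span of its core is also
typical and holds at most $3k$ walls, so it has at most $6k/\rho$ cells. Thus
$\Psi$ makes this middle word $\nu$-like.

All but an expected fraction $O(\epsilon'/\rho) + o(1)$ of the output window is
therefore covered by $\nu$-like words of length at least $k$. By stationarity,
expected frequencies in the window are the output's word probabilities. They are
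within $\epsilon/2 + O(r\epsilon'/\rho) + o(1)$ of those of $\nu$. For small
$\epsilon'$ and large $N$, the output lies in $U$ and the cost is below
$\epsilon/2$. \hfill $\square$

\end{document}
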